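# Randomized Mechanism Design for Facility Location under $L_p$ and General Norm Social Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized strategyproof (SP) mechanisms that locate one facility on the line when the social cost is a norm of the agents' distances. For the $L_p$-norm, the two-agent ratio $R_p=(1+2^{1-1/p})/2$ is achievable for any number of agents when $p\in\{1,2,\infty\}$. We show that this pattern fails. The optimal ratio exceeds $R_p$ for every finite $p\ge16$, and its lower limit as $p\to\infty$ is at least $25/16$, although it equals $3/2$ at $p=\infty$. Nevertheless, randomization beats the factor 2 by a universal constant. We give group strategyproof mechanisms with ratio $23/12$ for every monotone norm and $(5+\sqrt5)/4<1.81$ for every symmetric one.

Given a prediction of the optimal location, we determine the exact consistency–robustness trade-off for two agents and every $p>1$. For $p=2$ and arbitrarily many agents, giving up $\varepsilon$ in robustness improves the best possible consistency by $\Theta(\sqrt\varepsilon)$.

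## 1 Introduction

Locating a facility on a line is the basic model of approximate mechanism design without money [11, 12]. Agents report where they would like the facility, and each pays her distance to it. The planner wants a small social cost from a rule that makes truthful reporting optimal.

The best-known benefit of randomization in this model concerns the maximum cost. Deterministic SP mechanisms cannot beat 2, whereas the left-right-middle (LRM) lottery achieves the optimal ratio $3/2$ [12]. For the $L_p$-norm, Feigenbaum et al. [6] showed that the deterministic optimum is $2^{1-1/p}$. They also showed that, for two agents, LRM is optimal among shift- and scale-invariant mechanisms, with ratio
$$R_p=\tfrac12\big(1+2^{1-1/p}\big).$$
This ratio is achievable for all $n$ when $p=1$, $p=2$ [7], or $p=\infty$, which suggests that it is the answer for every $p$. For large finite $p$, however, the best published guarantee is $(2^{1-2/p}+2^{1-1/p})/2$ [5], which tends to 2. These results allow the optimal ratio to tend to $3/2$, to 2, or to anything between.

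**Randomized Mechanisms with Predictions.** A learning-augmented mechanism also receives a prediction of the optimal location [1, 13]. Its *consistency* is its ratio under a correct prediction, and its *robustness* is its ratio under an arbitrary one. Chan, Lin, and Wang [4] found the exact deterministic trade-off for $L_p$ by reducing every profile to one with two occupied locations. They also proved randomized upper and lower bounds and asked to close the gap, which is open even for two agents.

### 1.1 Our Contributions

Let $\rho_p$ be the infimum of the ratios that randomized SP mechanisms achieve for the $L_p$ social cost uniformly over $n$. It is also the best possible robustness.

**Prediction-Free Mechanisms: Strictly between 3/2 and 2.** Our main result is
$$\rho_\infty=\frac32<\frac{25}{16}\le\liminf_{p\to\infty}\rho_p\le\sup_p\rho_p\le\frac{5+\sqrt5}{4}<1.81 .$$
Thus $\rho_p$ is neither monotone in $p$ nor continuous at $p=\infty$, and the maximum cost is not the hardest $L_p$ objective. The lower bound (Theorem 2) assumes no anonymity, invariance, or restriction on the support. It also shows that the reduction to two locations fails for randomized mechanisms.

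The upper bound holds for every symmetric monotone norm, and a variant achieves $23/12$ for every monotone norm (Theorem 1). To our knowledge, these are the first guarantees bounded away from 2 for either class, or for all $L_p$-norms. For example, the optimal ratio for the maximum total group cost of [14], with public groups, lies in $[25/16,\,23/12]$.

**Mechanisms with Predictions: Tight Trade-offs.** For two agents and every $p\in(1,\infty]$, we determine the whole frontier (Theorems 3 and 4). For $p=2$ and consistency about $1.041$, the bounds of [4] place the best two-agent robustness between $1.086$ and $1.374$. It is about $1.266$.

For $p=2$ and arbitrarily many agents, robustness $R_2+\varepsilon$ permits consistency $R_2-\Theta(\sqrt\varepsilon)$ and no better (Theorem 5). The mixtures in [4] gain at most $\varepsilon$.

### 1.2 Additional Related Work

**Norm Social Costs.** Chan et al. [5] proved a ratio of $2-1/n$ for centroid random dictatorship under every symmetric monotone norm. Hastings [9] analyzed the coordinate-wise median for the same class. Our upper bounds cannot extend to trees, where the maximum cost already has a lower bound of $2-o(1)$ [2].

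**Randomized Mechanisms.** Mechanisms 1 and 3 belong to the boomerang family of Feldman and Wilf [7]. What is new is the choice of components and the analysis. For group objectives, Zhou et al. [14] applied LRM to two group medians, and Guo and Zhou [8] balanced group weights on the two sides of the facility. Our lower bounds repeatedly move an extreme agent outward, as the lower bound in [7] does.

**Learning-Augmented Facility Location.** Balkanski et al. [3] showed that, for the maximum cost, consistency and robustness sum to 3 along the randomized frontier. Our two-agent frontier specializes to theirs at $p=\infty$.

## 2 Preliminaries

The agents $N=\{1,\dots,n\}$ have locations $\mathbf x\in\mathbb R^n$. A norm on $\mathbb R^n$ is *monotone* if $|u_i|\le|u_i'|$ for all $i$ implies $\|\mathbf u\|\le\|\mathbf u'\|$. It is *symmetric* if it is invariant under permutations of the coordinates. We scale every norm, including $L_p$, so that $\|(1,\dots,1)\|=1$. The social cost of a location $y$ is
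$$\mathrm{SC}(\mathbf x,y)=\big\|(|x_i-y|)_{i\in N}\big\|.$$
For $S\subseteq N$, let $w(S)=\|\mathbf 1_S\|$ and $\bar w(S)=w(N\setminus S)$. The function $w$ is monotone, and $w(S)+\bar w(S)\ge1$.

A mechanism knows the norm. It maps the reports, and possibly a prediction $\pi\in\mathbb R$, to a random location $Y$. Its cost is $\mathrm{ALG}=\mathbb E\,\mathrm{SC}(\mathbf x,Y)$, which is compared with $\mathrm{OPT}=\min_y\mathrm{SC}(\mathbf x,y)$.

An agent at $s$ pays $U(s)=\mathbb E|Y-s|$. We call $U$ the *cost function* of the lottery. It is convex and 1-Lipschitz. A mechanism is SP if no agent can lower her cost by misreporting. It is *group strategyproof* (GSP) if no coalition can strictly lower the costs of all its members. We write $u^+=\max(u,0)$.

**Observation 1** (see [7, 10])**.** *Under an SP mechanism, agents who share a true location cannot gain by a joint misreport. Hence treating each group of a fixed partition as one agent yields an SP mechanism.*

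Indeed, if the reports are changed one at a time, the cost at the shared location never decreases.

For a random location $Z$, let $\mathrm H(Z)$ be the lottery that returns $Z$ or $\mathbb EZ$, each with probability $1/2$. Its cost function is
$$\tfrac12\mathbb E|Z-s|+\tfrac12|\mathbb EZ-s|=\max\{\mathbb E(Z-s)^+,\ \mathbb E(s-Z)^+\}.\tag{1}$$
A *generalized median* is a rule built from reports and constants by minima and maxima. The SP part of the next observation is due to [7].

**Observation 2.** *If $Z$ is the output of a generalized median drawn from a fixed finite distribution, then $\mathrm H(Z)$ is GSP.*

*Proof.* Let $l\le r$ be the extreme true locations in a coalition. For each generalized median, $(Z-r)^+$ is a nondecreasing function of the numbers $(x_i-r)^+$, and these vanish for truthful members. So the coalition cannot decrease $\mathbb E(Z-r)^+$. Likewise, it cannot decrease $\mathbb E(l-Z)^+$.

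If the truthful mean is at least $r$, then (1) shows that the member at $r$ cannot gain. The case of a mean at most $l$ is symmetric. Otherwise, the truthful costs at $l$ and $r$ sum to
$$\mathbb E(Z-l)^++\mathbb E(r-Z)^+=r-l+\mathbb E(Z-r)^++\mathbb E(l-Z)^+ .$$
This expression cannot decrease, and by (1) it is a lower bound on their total cost after any deviation. □

## 3 Prediction-Free Mechanisms

We prove the upper bounds in Section 3.1 and the lower bound in Section 3.2.

### 3.1 Upper Bound

Under a general norm, the two extreme agents may matter too little to justify running LRM on them. We therefore move inward from each end until enough weight has been passed.

Call a family $\mathcal W$ of subsets of $N$ *admissible* if it is closed under supersets, excludes $\emptyset$, and contains at least one of $S$ and $N\setminus S$ for every $S$.

**Mechanism 1.** *Given an admissible $\mathcal W$, let*
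$$a=\min_{S\in\mathcal W}\max_{i\in S}x_i,\qquad b=\max_{S\in\mathcal W}\min_{i\in S}x_i .$$
*Return $a$, $b$, and $(a+b)/2$ with probabilities $1/4$, $1/4$, and $1/2$.*

Since $\{i:x_i<a\}\notin\mathcal W$, its complement is in $\mathcal W$, and so $a\le b$. Let $\theta=(\sqrt5-1)/2$, and define
$$\mathcal W_{\rm sym}=\{S: w(S)\ge\theta\,\bar w(S)\},\qquad \mathcal W_{\rm gen}=\{S: 9w(S)\ge3+2\bar w(S)\}.$$
Both families are admissible, because the heavier of two complementary sets has weight at least $1/2$ and belongs to both.

**Theorem 1.** *Mechanism 1 is GSP. With $\mathcal W_{\rm sym}$, it is $(5+\sqrt5)/4$-approximate for every symmetric monotone norm. With $\mathcal W_{\rm gen}$, it is $23/12$-approximate for every monotone norm.*

Observation 2 gives group strategyproofness. If $\mathrm{OPT}=0$, all agents coincide and the mechanism is optimal. Otherwise, translate, scale, and reflect so that $0$ is optimal, $\mathrm{OPT}=1$, and $b\ge|a|$. We may assume $b>0$. Put
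$$B=\{i:x_i\ge b\}\in\mathcal W,\qquad L=w(B),\qquad h=\bar w(B).$$
Monotonicity of the norm gives $b\le1/L$.

**Lemma 1.** *(i) If $a\le0$, then $A=\{i:x_i\le a\}\in\mathcal W$, $|a|\le1/w(A)$, and*
$$\mathrm{ALG}-1\le\frac{h(2b-|a|)+\bar w(A)|a|}{4}.$$
*(ii) If $a>0$, let $S=\{i:x_i<a\}\notin\mathcal W$, $\ell=w(S)$, and $H=\bar w(S)$. Then $a\le 1/H$ and $\mathrm{ALG}-1\le F(a)$, where*
$$F(u)=\frac\ell2\Big(u+\frac1L\Big)+\frac{h-\ell}{4}\Big[\Big(\frac1L-2u\Big)^++\Big(\frac1L-3u\Big)^+\Big].$$
*The function $F$ is convex, and $F(0)=h/(2L)$.*

*Proof.* The bounds on $|a|$ and $a$ follow from $\|\mathbf x\|=1$.

(i) Move the facility from $0$ to $y\in[0,b]$. No agent in $B$ gets farther away, and every other distance grows by at most $y$. Thus $\mathrm{SC}(\mathbf x,y)\le1+hy$. Similarly, $\mathrm{SC}(\mathbf x,a)\le1+\bar w(A)|a|$. Now average over the three outcomes.

(ii) For $y\in[a,b]$, we claim that
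$$|x_i-y|\le|x_i|+\min(y,2a)\,\mathbf 1[i\in S]+(y-2a)^+\,\mathbf 1[i\notin B].$$
For $i\in S$, this is the triangle inequality. For $i\in B$, it follows from $0\le y\le x_i$. Every other agent has $x_i\ge a$, so $y-x_i\le x_i+y-2a$. Taking norms gives
$$\mathrm{SC}(\mathbf x,y)\le1+\ell y+(h-\ell)(y-2a)^+.$$
Average over the outcomes and replace $b$ by $1/L$. This replacement is valid, and $F$ is convex, because $S\subseteq N\setminus B$ implies $\ell\le h$. □

**Proposition 1.** *For a symmetric monotone norm and $\mathcal W_{\rm sym}$, we have $\mathrm{ALG}-1\le\frac1{2\theta}=\frac{1+\theta}2=\frac{1+\sqrt5}4$.*

*Proof.* By symmetry, $\mathcal W_{\rm sym}$ consists of all sets of size at least some $k$. Let $K$ be a set of size $k$.

**Case 1: $a\le0$.** Both $h$ and $\bar w(A)$ are at most $\bar w(K)$, and $b\le1/w(K)$. Lemma 1 gives $\mathrm{ALG}-1\le\bar w(K)/(2w(K))\le1/(2\theta)$.

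**Case 2: $a>0$.** We have $F(0)\le1/(2\theta)$ and $\ell<\theta H$. Also $\ell\le L$, since $|S|<k\le|B|$. If $H\le2L$, then
$$F(1/H)=\tfrac12(\ell/H+\ell/L)\le(1+\theta)/2.$$
If $H>2L$, then $a\le1/(2L)$ and $F(1/(2L))=3\ell/(4L)\le3/4$. In both cases, convexity bounds $F(a)$. □

Without symmetry, $\ell\le L$ can fail. The constant term in $\mathcal W_{\rm gen}$ compensates for this.

**Proposition 2.** *For any monotone norm and $\mathcal W_{\rm gen}$, we have $\mathrm{ALG}-1\le11/12$.*

*Proof.* From $9L\ge3+2h$ and $L+h\ge1$, we get $L\ge5/11$. Also,
$$\frac h{2L}\le\frac{9h}{2(3+2h)}\le\frac9{10}.$$

**Case 1: $a\le0$.** Write $h'=\bar w(A)\le1$, so that $|a|\le9/(3+2h')$. The quotient $(h'-h)/(3+2h')$ increases with $h'$. Hence $(h'-h)|a|\le\frac95(1-h)$, which is trivial if $h'\le h$. Lemma 1 gives
$$\mathrm{ALG}-1\le\frac{9h}{2(3+2h)}+\frac{9(1-h)}{20}.$$
On $[0,1]$, the right side has derivative at least $27/50-9/20>0$. It is therefore at most its value $9/10$ at $h=1$.

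**Case 2: $a>0$.** Since $F(0)\le9/10$, it suffices to bound $F(1/H)$. From $9\ell<3+2H$ and $\ell+H\ge1$, we get $H\in(6/11,1]$. Put $t=1/L\le11/5$. Then $t<3/H$, so
$$F(1/H)\le G(H)+\frac h4\Big(t-\frac2H\Big)^+,\qquad G(H)=\frac{3+2H}{18}\Big(\frac1H+\frac{11}5\Big).$$
The function $G$ is convex, with $G(6/11)=11/12$, $G(10/11)=53/60$, and $G(1)=8/9$. This settles the case $t\le2/H$.

Otherwise, $H>10/11$ and $t>2$, so $G(H)\le8/9$. Using $h\le(9/t-3)/2$, we obtain
$$h(t-2/H)\le h(t-2)\le\tfrac32\big(5-t-6/t\big)\le\tfrac6{55},$$
because $5-t-6/t$ increases on $[2,11/5]$. Thus $F(1/H)\le\frac89+\frac3{110}<\frac{11}{12}$. □

Propositions 1 and 2 complete the proof of Theorem 1.

### 3.2 Lower Bound

We first show that profiles with two occupied locations cannot force a ratio above $R_p$.

**Observation 3.** *For every $p\in(1,\infty)$ and $n$, some GSP mechanism has ratio at most $R_p$ on all profiles with two occupied locations.*

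*Proof.* Let $g(q)=q^{1/(p-1)}/\big(q^{1/(p-1)}+(1-q)^{1/(p-1)}\big)$. Let $Z$ be the $j$-th largest report with probability $g(j/n)-g((j-1)/n)$, and return $\mathrm H(Z)$.

If a fraction $q$ of the agents is at 1 and the rest are at 0, then $\mathbb EZ=g(q)$, which is the optimal location. Put $u=(1-g(q))q^{1/p}$ and $v=g(q)(1-q)^{1/p}$. Then
$$\mathbb E\,\mathrm{SC}(\mathbf x,Z)=u+v\le2^{1-1/p}(u^p+v^p)^{1/p}=2^{1-1/p}\,\mathrm{OPT}.\qquad□$$

Four locations do force a larger ratio.

**Theorem 2.** *For every finite $p\ge1$,*
$$\rho_p\ge\frac{25}{16}\big(3+(2/3)^p\big)^{-1/p}.$$
*In particular, $\rho_p>R_p$ for every finite $p\ge16$, and $\rho_p>3/2$ for every finite $p\ge27$.*

For large $p$, a group of $m$ co-located agents acts like one agent of weight $m^{1/p}$ in a weighted maximum. We therefore consider four agents and the objective
$$\Phi(\mathbf x,y)=\max\Big\{\tfrac23|x_1-y|,\ |x_2-y|,\ |x_3-y|,\ \tfrac23|x_4-y|\Big\}.$$
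For $d\ge2$, let $\mathbf x(d)=(-1,0,1,d)$, and let $\mathbf x'(d)=(1-d,0,1,2)$ be its mirror image.

**Lemma 2.** *Suppose that a four-agent SP mechanism satisfies $\mathbb E\,\Phi\le Rd$ on both $\mathbf x(5d/2)$ and $\mathbf x'(5d/2)$ for every $d\ge2$. Then $R\ge25/16$.*

*Proof.* On $\mathbf x(2)=\mathbf x'(2)$, the costs of agents 1 and 4 sum to at least 3. By mirror symmetry of the hypothesis, we may assume that agent 4 pays at least $3/2$. Write her cost on $\mathbf x(d)$ as $\gamma(d)\,d$, and put $\gamma^*=\sup_{d\ge2}\gamma(d)\ge3/4$.

Fix $d\ge2$, and let $Y$ be the output on $\mathbf x(5d/2)$. Agents 2 and 4 give
$$\Phi(\mathbf x(5d/2),y)\ge\max\Big\{y,\ \tfrac23\big(\tfrac{5d}2-y\big)\Big\}=d+\tfrac56|y-d|+\tfrac16(y-d).$$
If agent 4 is located at $d$, she may report $5d/2$. Hence $\mathbb E|Y-d|\ge\gamma(d)\,d$. In particular, $R\ge1+\frac23\gamma(d)$, so $\gamma^*$ is finite.

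Her truthful cost on $\mathbf x(5d/2)$ is at most $\frac52\gamma^*d$, so $\mathbb EY\ge\frac52(1-\gamma^*)d$. Taking expectations above,
$$R\ge1+\tfrac56\gamma(d)+\tfrac16\big(\tfrac32-\tfrac52\gamma^*\big).$$
Taking the supremum over $d$ yields $R\ge\frac54+\frac5{12}\gamma^*\ge\frac{25}{16}$. □

Since $\Phi(\mathbf x(5d/2),d)=d$, no SP mechanism beats $25/16$ for the norm $\Phi$. By Observation 1, the same holds for the maximum total group cost with groups of sizes $2,3,3,2$.

*Proof of Theorem 2.* Take an SP mechanism with ratio $\rho$ for all $n$. Apply it to four co-located groups of sizes $k,m,m,k$, where $k=\lceil(2/3)^pm\rceil$. By Observation 1, this defines a four-agent SP mechanism. Rescale the objective to $\big(\frac1m\sum_i|x_i-y|^p\big)^{1/p}$, which is at least $\Phi$.

On $\mathbf x(5d/2)$, the $p$-th power of this objective at $y=d$ is at most
$$(1+o(1))\,d^p\Big[2+\Big(\tfrac23\big(1+\tfrac1d\big)\Big)^p+\big(1-\tfrac1d\big)^p\Big],$$
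where $o(1)\to0$ as $m\to\infty$, uniformly in $d$. The bracket is convex in $1/d\in[0,1/2]$, and its endpoint values are $3+(2/3)^p$ and $3+2^{-p}$. The mirrored profiles have the same optimal cost. Lemma 2, with $m\to\infty$, now gives $\rho\,(3+(2/3)^p)^{1/p}\ge25/16$.

For $p\ge16$, we have $3+(2/3)^p<3.002$. The function $\frac{25}{16}\,3.002^{-u}-2^{-u}-\frac12$ decreases on $[0,1/16]$. At $u=1/16$, it exceeds $1.4587-0.9577-0.5>0$. This proves $\rho_p>R_p$. Finally, $(25/24)^{27}>3.002$, which gives $\rho_p>3/2$ for $p\ge27$. □

## 4 Mechanisms with Predictions

In Sections 4.1 and 4.2, there are two agents and the norm is the scaled $L_p$-norm with $p\in(1,\infty]$. The correct prediction is the midpoint. For $\zeta\in[0,1]$, put $z=(1-\zeta)/2$ and
$$\alpha_p(\zeta)=\frac{1-\zeta}2+\|(1,\zeta)\|,\qquad\beta_p(\zeta)=\frac{\|(2,0)\|+\|(1+\zeta,1-\zeta)\|}2 .$$
This curve runs from $(R_p,R_p)$ to $(1,2^{1-1/p})$.

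With agents at $\pm1$, the ratio of a location $y$ is $\varphi(y)=\|(1+y,1-y)\|$. This function is even, convex, and 1-Lipschitz. Hence $\varphi(y)=1+\int(|y|-s)^+\nu(ds)$ for a nonnegative measure $\nu$ on $[0,\infty)$ of mass at most 1. A lottery with cost function $U$ therefore satisfies
$$\mathbb E\varphi(Y)=1+\int\Big(\frac{U(s)+U(-s)}2-s\Big)\nu(ds),\tag{2}$$
where the integrand equals $\mathbb E(|Y|-s)^+\ge0$. We will use two evaluations:

- If $Z\in\{-1,1\}$ has mean $\pm\zeta$, then $\mathrm H(Z)$ has ratio $\beta_p(\zeta)$.
- If the integrand in (2) is $(z-(1-z)s)^+$, then the ratio is $z+(1-z)\varphi\big(\frac z{1-z}\big)=\alpha_p(\zeta)$.

### 4.1 Upper Bound

Both incentives and social cost depend only on $U$, so we design $U$ directly.

**Mechanism 2.** *For reports $a\le b$, let $I=[a+z(b-a),\ b-z(b-a)]$, and let $m$ be the point of $I$ closest to $\pi$. If $\pi\notin I$, return $\mathrm H(Z)$, where $Z\in\{a,b\}$ has mean $m$. If $\pi\in I$, return the lottery with cost function*
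$$U(s)=\max\{|s-\pi|,\ z(s-a),\ z(b-s)\}.$$

The last lottery exists. Its function $U$ is convex and equals $|s-\pi|$ outside $[a,b]$. So $(1+U'_+)/2$ is the distribution function of a lottery on $[a,b]$ with mean $\pi$ and cost function $U$. In all cases, the output lies in $[a,b]$ and has mean $m$.

**Theorem 3.** *Mechanism 2 is SP, $\alpha_p(\zeta)$-consistent, and $\beta_p(\zeta)$-robust.*

*Proof.* **Strategyproofness.** Let an agent be at $s$, and let the other report be $o$. By symmetry, assume $o\le s$. Her truthful cost is
$$c=s-m=\operatorname{median}\{z(s-o),\ s-\pi,\ (1-z)(s-o)\}.$$
The mean $m$ is nondecreasing in each report, so reporting $r\le s$ costs her at least $c$. For a report $r>s$, let $I$ be the resulting interval.

- If $\pi$ is left of $I$, then by (1) she pays at least $(1-z)(s-o)\ge c$.
- If $\pi\in I$, she pays at least $\max\{s-\pi,\ z(s-o)\}\ge c$.
- If $\pi$ is right of $I$, then $s-\pi<z(s-o)$, so $c=z(s-o)$. By (1), she pays at least this much.

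**Robustness.** Normalize the profile to $(-1,1)$, so that $I=[-\zeta,\zeta]$. If $\pi\notin I$, the ratio is $\beta_p(\zeta)$.

If $\pi\in I$, let $Z\in\{-1,1\}$ have mean $\pi$. Each of its values has probability at least $z$. By (1), the cost function of $\mathrm H(Z)$ is then at least $U$ everywhere. By (2), the ratio is at most $\beta_p(|\pi|)\le\beta_p(\zeta)$.

**Consistency.** For $\pi=0$, the integrand in (2) is $(z-(1-z)s)^+$. □

### 4.2 Lower Bound

**Theorem 4.** *If a two-agent SP mechanism is $\alpha$-consistent and $\beta$-robust with $\beta<\infty$, then some $\zeta\in[0,1]$ satisfies $\alpha\ge\alpha_p(\zeta)$ and $\beta\ge\beta_p(\zeta)$. The same holds for every even number of agents.*

Hence Mechanism 2 attains the entire two-agent frontier.

*Proof.* Fix $\pi=0$. For agents 1 and 2 at $a<b$, let $c_1(a,b)$ and $c_2(a,b)$ be their costs. Define
$$k=\sup_{a<b,\ i\in\{1,2\}}\frac{c_i(a,b)}{b-a}.$$
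Bounded robustness makes $k$ finite, and $c_1+c_2\ge b-a$ gives $k\ge1/2$. Put $z=(1-k)^+$ and $\zeta=1-2z$. Then $c_i(a,b)\ge z(b-a)$ for every profile.

For $s\in(a,b)$, agent 2 located at $s$ may report $b$, and agent 1 located at $s$ may report $a$. The cost function on $(a,b)$ therefore satisfies
$$U(s)\ge\max\{z(s-a),\ z(b-s)\}\qquad\text{for }s\in[a,b].\tag{3}$$

**Consistency.** The prediction is correct on $(-1,1)$. By (3), the integrand in (2) is at least $(z-(1-z)s)^+$. Thus $\alpha\ge\alpha_p(\zeta)$.

**Robustness.** Fix $\eta\in(0,1)$. Choose a profile on which some agent pays at least $(k-\eta^2)(b-a)$. By symmetry, let it be agent 1. Move her outward, and choose coordinates so that the new profile is $(0,1)$ and her old location is $\eta$.

The new cost function has $U(0)\le k$ by the definition of $k$. Strategyproofness gives $U(\eta)\ge k(1-\eta)-\eta^2$. For $s\in[\eta,1]$, convexity yields
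$$U(s)\ge U(\eta)+\frac{s-\eta}\eta\big(U(\eta)-U(0)\big)\ge k(1-s)-\eta .$$
For $s\in[0,\eta]$, the Lipschitz property gives $U(s)\ge k(1-s)-(k+2)\eta$. Together with (3) and $k\ge1-z$, we obtain
$$U(s)\ge\max\{(1-z)(1-s),\ zs\}-(k+2)\eta\qquad\text{on }[0,1].$$
By (1), the maximum is the cost function of $\mathrm H(Z)$ for $Z\in\{0,1\}$ with mean $1-z$.

Rescale the profile to $(-1,1)$. The integrand in (2) for $\mathrm H(Z)$ vanishes when $s\ge1$, so $\beta\ge\beta_p(\zeta)-2(k+2)\eta$. Now let $\eta\to0$.

For even $n$, apply Observation 1 to two groups of size $n/2$. □

### 4.3 Many Agents and the $L_2$ Social Cost

For finite $p$, the frontier starts with a first-order gain in consistency and a second-order loss in robustness. For $p=2$, this persists with any number of agents.

**Mechanism 3.** *Fix $\lambda\in[0,1/2]$. Let $P$ be the median of $\pi$, the $\lceil n/9\rceil$-th smallest report, and the $\lceil n/9\rceil$-th largest report. Let $Z=P$ with probability $\lambda$, and otherwise let $Z$ be a uniformly random report. Return $\mathrm H(Z)$.*

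The point $P$ is a generalized median of the kind used in [4]. Here it is mixed in before the mean is taken.

**Theorem 5.** *Let $p=2$ and $0<\varepsilon\le1$. Among SP mechanisms that are $(R_2+\varepsilon)$-robust for all $n$, the best consistency lies between $R_2-\sqrt{\varepsilon+\varepsilon^2}$ and $R_2-\sqrt\varepsilon/21$.*

*Proof.* In Theorem 4, $\beta_2(\zeta)\le R_2+\varepsilon$ implies $\zeta\le2\sqrt{\varepsilon+\varepsilon^2}$. Since $\alpha_2(\zeta)\ge R_2-\zeta/2$, the lower bound follows.

For the upper bound, use Mechanism 3, which is GSP by Observation 2. Normalize a uniformly random report $X$ to have mean 0 and variance 1. The ratio of a location $y$ is then $\varphi(y)=\sqrt{1+y^2}$, and
$$\mathrm{ALG}=\tfrac{1-\lambda}2\,\mathbb E\varphi(X)+\tfrac\lambda2\,\varphi(P)+\tfrac12\,\varphi(\lambda P).$$

**Robustness.** At least $n/9$ reports lie weakly on each side of $P$. Hence $\Pr[|X|\ge|P|]\ge1/9$ and $P^2\le9$. Put $\delta=(\varphi(P)-\sqrt2)^+$. Since $\mathbb E\varphi(X)^2=2$,
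$$2\sqrt2\,\big(\sqrt2-\mathbb E\varphi(X)\big)=\mathbb E\big(\varphi(X)-\sqrt2\big)^2\ge\delta^2/9.$$
Using $\lambda\le1/2$ and maximizing over $\delta$, we get
$$\mathrm{ALG}\le R_2-\frac{\delta^2}{72\sqrt2}+\frac{\lambda\delta}2+\frac{9\lambda^2}4\le R_2+9\lambda^2 .$$

**Consistency.** Let $\pi=0$. If $P\ne0$, then at least $8n/9$ reports lie at or beyond $P$. Cantelli's inequality, $\Pr[\pm X\ge t]\le1/(1+t^2)$ for $t>0$, gives $\varphi(P)\le\sqrt{9/8}$. By convexity of $\varphi$,
$$\mathrm{ALG}\le(1-\lambda)R_2+\lambda\sqrt{9/8}\le R_2-\lambda/7 .$$
Taking $\lambda=\sqrt\varepsilon/3$ completes the proof. □

## 5 Conclusions

On the line, every monotone norm admits a randomized GSP mechanism whose ratio is below 2 by a universal constant. The ratio $3/2$ for the maximum cost is unattainable for large finite $p$, because groups of unequal size behave like weighted agents. With predictions, designing the cost function directly gives the exact two-agent frontier.

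Two gaps remain. We have not determined $\rho_p$ for large $p$: its limit points lie between $25/16$ and $(5+\sqrt5)/4$. We have also not determined the exact frontier for more than two agents, where our tight result is the order of the trade-off near optimal robustness for $p=2$.
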